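# ALMOST SURE CONVERGENCE OF A HYBRID PROJECTION ALGORITHM WITH UNBOUNDED INERTIA FOR SPLIT VARIATIONAL INEQUALITIES WITH MULTIPLE OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider the inertial multistep hybrid projection algorithm of Hoang, Nguyen and Nguyen for split variational inequalities with multiple output sets and inverse strongly monotone operators. Its convergence theorem requires bounded inertial parameters. We show that this requirement can be removed for almost all choices of the parameters. Suppose that the inertial term has a random sign, the relaxation parameters are uniformly distributed, and the step-size regularization is bounded away from zero. If the input space is finite-dimensional or the input set is bounded, then the iterates converge strongly to the nearest solution with probability one, however large the inertial parameters are. In the general case the same holds when these parameters have a nondecreasing bound $M_n$ with $\sum 1/M_n=\infty$. For one-step inertia of nondecreasing size $M_n$ with bounded consecutive ratios, this condition is also necessary for almost sure convergence on every problem.

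**KEYWORDS:** Hilbert space; Split variational inequality; Hybrid projection algorithm; Unbounded inertia; Almost sure convergence

## 1. Introduction

Split problems ask for a point that satisfies one condition while its image under a linear operator satisfies another. Their study began with the split feasibility problem of Censor and Elfving [1]. Censor et al. [2] replaced the two constraints by variational inequalities, and Reich et al. [3] allowed several outputs.

The split variational inequality problem with multiple output sets (SVI-MOS) combines these extensions. Its data are as follows, where $i\in\mathcal J_N^*:=\{0,1,\dots,N\}$.

- (C1) Each $C_i$ is a nonempty closed convex subset of a real Hilbert space $H_i$. We write $H=H_0$ and $C=C_0$.
- (C2) Each $A_i:H_i\to H_i$ is $\alpha_i$-inverse strongly monotone.
- (C3) Each $T_i:H\to H_i$ is bounded and linear, and $T_0$ is the identity.
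- (C4) The set $\Delta:=\bigcap_{i=0}^N T_i^{-1}(\Delta_{A_i})$ is nonempty, where
$$\Delta_{A_i}=\{u\in C_i:\langle A_i(u),z-u\rangle\ge0,\ \forall z\in C_i\}.$$

The task is to find a point of $\Delta$. Hoang et al. [4] solved it by a multistep inertial version, called ALGO-IMHPA, of the hybrid projection method [5]–[7]. They proved strong convergence when the inertial parameters are bounded.

Such a restriction is standard for inertial hybrid methods. The parameters lie in a bounded interval in [8] and in $[0,1)$ in [9]. The general framework of Bùi and Combettes [10, Theorem 4.8] assumes instead that the extrapolated point and the current iterate approach each other. All these proofs need the inertial term to vanish in the limit. Randomness has recently been introduced into the hybrid method by Madariaga [11], for instance in the selection of the constraints. We know of no published convergence theorem for a hybrid method with inertial parameters of unrestricted size.

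We keep the iteration of [4], with no truncation of the inertial term, and draw some of its parameters at random. Our contributions are the following.

1. Suppose that the inertial signs and the relaxation parameters are random and that the step-size regularization is bounded away from zero. If $\dim H<\infty$ or $C$ is bounded, the algorithm converges strongly almost surely with **no condition on the size of the inertial parameters**. The probability of a given error decays exponentially, uniformly in these parameters (Theorem 3.1).
2. In the same random model and for a general problem, a nondecreasing bound $M_n$ with $\sum1/M_n=\infty$ suffices. For one-step inertia of nondecreasing size with bounded consecutive ratios, this condition is exact (Theorem 3.4 and Corollary 3.5).
3. If $C$ is bounded, almost every sequence of nonnegative inertial parameters below an arbitrary prescribed bound gives convergence. Here the other parameters are deterministic (Theorem 3.3).

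The words "almost surely" cannot be deleted (Remark 3.6). We do not claim that large inertia accelerates the method. Removing exceptional behavior by a random perturbation is a familiar idea from smoothed analysis [12], and constructing operators by interpolation is standard in performance estimation [13].

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $P_C$ for the metric projection onto $C$. An operator $A$ is $\alpha$-inverse strongly monotone, where $\alpha>0$, if
$$\langle A(u)-A(v),u-v\rangle\ge\alpha\|A(u)-A(v)\|^2$$
for all $u,v$ in its domain. Equivalently, $I-2\alpha A$ is nonexpansive.

**Lemma 2.1.** (see [14, Chapters 3 and 4]) *Let $C\subset H$ be nonempty, closed and convex. A point $y\in C$ equals $P_C(u)$ if and only if $\langle u-y,z-y\rangle\le0$ for all $z\in C$. In that case $\|u-y\|^2+\|z-y\|^2\le\|u-z\|^2$ for all $z\in C$. Moreover, $P_C$ is $1$-inverse strongly monotone.*

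**Lemma 2.2.** *Let $A:H\to H$ be $\alpha$-inverse strongly monotone and let $0<\varrho<2\alpha$. Then $R=I-P_C(I-\varrho A)$ is $(1-\frac{\varrho}{4\alpha})$-inverse strongly monotone, and its zero set is the closed convex set $\Delta_A$.*

*Proof.* This is well known. Put $x=u-v$, $r=R(u)-R(v)$ and $y=A(u)-A(v)$. Lemma 2.1 gives $\langle r-\varrho y,x-r\rangle\ge0$, so
$$\langle r,x\rangle\ge\|r\|^2+\varrho\alpha\|y\|^2-\varrho\|y\|\|r\|\ge\Big(1-\frac{\varrho}{4\alpha}\Big)\|r\|^2 .$$
By Lemma 2.1, $\Delta_A$ is the fixed point set of $I-R$. This mapping is nonexpansive, so $\Delta_A$ is closed and convex. $\square$

**Lemma 2.3.** (Kirszbraun–Valentine, see [15]) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$. Hence an $\alpha$-inverse strongly monotone operator on a subset of $H$ has an $\alpha$-inverse strongly monotone extension to $H$.*

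**Lemma 2.4.** *Let $\{\mathcal F_k\}$ be a filtration and let $\mathcal A_k\in\mathcal F_{k+1}$ satisfy $\mathbb P(\mathcal A_k\mid\mathcal F_k)\ge q>0$. For any numbers $t_k\ge0$,*
$$\mathbb E\exp\Big(-\sum_{k<n}t_k\mathbf 1_{\mathcal A_k}\Big)\le\prod_{k<n}\big(1-q(1-e^{-t_k})\big).$$
*In particular, $\sum t_k=\infty$ implies $\sum t_k\mathbf 1_{\mathcal A_k}=\infty$ almost surely.*

*Proof.* Condition successively on $\mathcal F_{n-1},\dots,\mathcal F_0$. If $\sum t_k=\infty$, the product tends to zero. $\square$

## 3. Main results

Conditions (C1)–(C4) are assumed from now on. We first recall the algorithm of [4].

---

**Inertial multistep hybrid projection algorithm (ALGO-IMHPA)**

**Step 0.** Fix an integer $p\ge1$, a number $\varrho\in(0,2\min_i\alpha_i)$ and points $a_{-p},\dots,a_0\in H$. The parameters are $\mu_{j,n}\in\mathbb R$, $\zeta_n\in(0,1)$ and $\gamma_n>0$. Start with $n=0$.

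**Step 1.** Form $b_n=a_n+\sum_{j=1}^p\mu_{j,n}(a_{n-j+1}-a_{n-j})$.

**Step 2.** For $i\in\mathcal J_N^*$, put
$$r_{i,n}=T_ib_n-P_{C_i}(I-\varrho A_i)(T_ib_n),\qquad g_{i,n}=T_i^*r_{i,n},$$
$$\beta_{i,n}=\frac{\zeta_n\|r_{i,n}\|^2}{\|g_{i,n}\|^2+\gamma_n},\qquad d_{i,n}=b_n-\beta_{i,n}g_{i,n}.$$

**Step 3.** Let $i_n$ be the first index that maximizes $\|d_{i,n}-b_n\|$. Denote the corresponding quantities by $r_n,g_n,\beta_n,d_n$.

**Step 4.** Put
$$\mathbf U_n=\{z:\|d_n-z\|^2\le\|b_n-z\|^2-(1-\zeta_n)\beta_n\|r_n\|^2\},$$
$$\mathbf V_n=\{z:\langle z-a_n,a_0-a_n\rangle\le0\}.$$

**Step 5.** Put $a_{n+1}=P_{\mathbf U_n\cap\mathbf V_n}(a_0)$, increase $n$ by one and return to Step 1.

---

We use the notation
$$a_*=P_\Delta(a_0),\quad \ell=\|a_*-a_0\|,\quad h_n=a_{n+1}-a_n,\quad w_n=b_n-a_n,\quad L=\max_i\|T_i\|\ge1,$$
$$R_i=I-P_{C_i}(I-\varrho A_i),\qquad G_i=T_i^*R_iT_i,\qquad \mathcal G(x)=\max_i\|G_i(x)\|.$$
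Lemma 2.2 gives, with $\lambda=1-\varrho/(4\min_i\alpha_i)>1/2$,
$$\langle G_i(x)-G_i(x'),x-x'\rangle\ge\lambda\|R_i(T_ix)-R_i(T_ix')\|^2\ge\lambda L^{-2}\|G_i(x)-G_i(x')\|^2. \tag{1}$$
Taking $x'\in\Delta$ shows that $G_i(x)=0$ exactly when $R_i(T_ix)=0$. Thus $\Delta$ is the zero set of $\mathcal G$.

**Theorem 3.1.** *Let the parameters satisfy the following conditions.*

- (R1) *The variables $\sigma_0,\zeta_0,\sigma_1,\zeta_1,\dots$ are independent. Each $\sigma_n$ is uniform on $\{-1,1\}$, and each $\zeta_n$ is uniform on $[\zeta_*,\zeta^*]$, where $0<\zeta_*<\zeta^*<1$.*
- (R2) *$\mu_{j,n}=\sigma_n\bar\mu_{j,n}$, where the $\bar\mu_{j,n}$ are arbitrary real numbers. They may depend measurably on $(\sigma_k,\zeta_k)_{k<n}$.*
- (R3) *$\{\gamma_n\}$ is a given sequence with $\gamma_n\ge\gamma_*>0$.*

*Then $a_n\to a_*$ almost surely in each of the following cases:*

- (a) *$H$ is finite-dimensional;*
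- (b) *$C$ is bounded;*
- (c) *$|\bar\mu_{j,n}|\le M_n$ for a deterministic, positive, nondecreasing sequence with $\sum1/M_n=\infty$.*

*In cases* (a) *and* (b), *for every $\varepsilon>0$ there are $K,c>0$, independent of the $\bar\mu_{j,n}$, such that*
$$\mathbb P\Big(\sup_{k\ge n}\|a_k-a_*\|^2\ge\varepsilon\Big)\le Ke^{-cn},\qquad\forall n\ge0. \tag{2}$$

*Proof.* We establish five claims. The first three are deterministic and use only $0<\zeta_n\le\zeta^*<1$ and $\gamma_n>0$. Put $\kappa=1-\zeta^*$.

**Claim 1.** *The algorithm is well defined, and $E_n:=\ell^2-\|a_n-a_0\|^2$ satisfies*
$$\|a_n-a_*\|^2\le E_n,\qquad\|h_n\|^2\le E_n-E_{n+1}. \tag{3}$$

This is the usual argument for hybrid methods [4], [7]. Expanding the squares in Step 4 gives
$$\mathbf U_n=\Big\{z:\langle b_n-z,g_n\rangle\ge\tfrac12\vartheta_n\|r_n\|^2\Big\},\qquad\vartheta_n=1-\frac{\zeta_n\gamma_n}{\|g_n\|^2+\gamma_n}\in[\kappa,1]. \tag{4}$$
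Hence $\Delta\subset\mathbf U_n$ by (1). We have $\mathbf V_0=H$, and Lemma 2.1 gives $\mathbf U_n\cap\mathbf V_n\subset\mathbf V_{n+1}$. By induction, $\Delta\subset\mathbf U_n\cap\mathbf V_n$ for all $n$. Since $a_n=P_{\mathbf V_n}(a_0)$ and $a_*,a_{n+1}\in\mathbf V_n$, Lemma 2.1 yields (3).

In particular, $\sum_{n\ge0}\|h_n\|^2\le\ell^2$, and it suffices to prove that $E_n\to0$. The case $\ell=0$ is trivial. Fix $0<\varepsilon\le\ell^2$ and let
$$B_\varepsilon=\{x:\|x-a_0\|^2\le\ell^2-\varepsilon\}.$$
This ball does not meet $\Delta$, and $a_n\in B_\varepsilon$ exactly when $E_n\ge\varepsilon$.

**Claim 2.** *Suppose that $\mathcal G(b_n)>0$. Then $g_n\ne0$. Put*
$$D_n=\frac{\|r_n\|^2}{\|g_n\|},\qquad\tau_n=\frac12\vartheta_nD_n-\frac{\langle w_n,g_n\rangle}{\|g_n\|}.$$
*We have $h_n=0$ if $\tau_n\le0$, and $\|h_n\|\ge\tau_n$ in any case. Moreover,*
$$\mathcal G(b_n)\le L^2D_n,\qquad\frac{\kappa}{2L^2}\mathcal G(b_n)-\|w_n\|\le\tau_n\le\ell-\Big(\lambda-\frac12\Big)D_n. \tag{5}$$

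Let $F_n(t)=t^3/(t^2+\gamma_n)$, a strictly increasing function on $[0,\infty)$. Step 3 maximizes the *score*
$$\pi_{i,n}=\frac{\|r_{i,n}\|^2}{\|g_{i,n}\|^2}\,F_n(\|g_{i,n}\|), \tag{6}$$
which is read as zero when $g_{i,n}=0$. Thus $g_n\neq0$, and $i_n$ does not depend on $\zeta_n$.

From $\|g_{i,n}\|\le L\|r_{i,n}\|$ we get $\|g_n\|\le L^2D_n$, and then, for every $i$,
$$F_n(\|g_{i,n}\|)\le L^2\pi_{i,n}\le L^2\pi_{i_n,n}=L^2D_n\frac{\|g_n\|^2}{\|g_n\|^2+\gamma_n}\le F_n(L^2D_n).$$
This proves the first inequality in (5), and the lower bound for $\tau_n$ follows. By (1) and (3),
$$\langle w_n,g_n\rangle=\langle b_n-a_*,g_n\rangle+\langle a_*-a_n,g_n\rangle\ge(\lambda D_n-\ell)\|g_n\|,$$
which gives the upper bound.

Finally, (4) shows that $\operatorname{dist}(a_n,\mathbf U_n)=\max\{\tau_n,0\}$. Since $a_{n+1}\in\mathbf U_n$, we have $\|h_n\|\ge\tau_n$. If $a_n\in\mathbf U_n$, then $a_{n+1}=a_n$ because $a_n=P_{\mathbf V_n}(a_0)$.

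**Claim 3.** *The number $\xi:=\inf_{B_\varepsilon}\mathcal G$ is positive. There is $\eta>0$ such that*
$$\max\{\mathcal G(x+u),\mathcal G(x-u)\}\ge\frac{\eta}{\phi(u)},\qquad\forall x\in B_\varepsilon,\ u\in H, \tag{7}$$
*where $\phi(u)=1+\|u\|$. In cases* (a) *and* (b) *one can take $\phi\equiv1$.*

If $\xi=0$, there are $x_k\in B_\varepsilon$ with $\mathcal G(x_k)\to0$ and $x_k\rightharpoonup x\in B_\varepsilon$. By (1), for every $i$,
$$\lambda L^{-2}\|G_i(x_k)-G_i(x)\|^2\le\langle G_i(x_k)-G_i(x),x_k-x\rangle\to0.$$
Hence $x\in\Delta$, which is impossible.

Now take $x\in B_\varepsilon$ and an index $i$ with $\|G_i(x)\|\ge\xi$. Replacing $u$ by $-u$ if necessary, assume that $\langle G_i(x),u\rangle\ge0$. Then (1) gives
$$\lambda L^{-2}\|G_i(x+u)-G_i(x)\|^2\le\|G_i(x+u)\|\,\|u\|.$$
Either $\|G_i(x+u)\|\ge\xi/2$, or the left-hand side is at least $\lambda\xi^2/(4L^2)$. Therefore
$$\max_\pm\|G_i(x\pm u)\|\ge\frac{\min\{\xi/2,\ \lambda\xi^2/(4L^2)\}}{1+\|u\|}. \tag{8}$$
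This proves (7) in general.

In case (b), $\mathcal G(x+u)\ge\|G_0(x+u)\|\ge\operatorname{dist}(x+u,C)\ge1$ once $\|u\|$ exceeds a constant. For the remaining $u$, estimate (8) is uniform.

In case (a), suppose that $x_k\in B_\varepsilon$ and $\mathcal G(x_k\pm u_k)\to0$ for both signs. After passing to a subsequence, one index $i$ satisfies $\|G_i(x_k)\|\ge\xi$ for all $k$. Let $S$ be the linear span of the range of $G_i$. By (1), $G_i$ is invariant under translations orthogonal to $S$. We may therefore replace $u_k$ by its projection onto $S$ and still have $G_i(x_k\pm u_k)\to0$.

Now (8) forces $\|u_k\|\to\infty$. Along a subsequence, $u_k/\|u_k\|$ tends to a unit vector $v\in S$. For every $z\in H$, monotonicity gives
$$0\le\frac{\langle G_i(z)-G_i(x_k\pm u_k),\,z-x_k\mp u_k\rangle}{\|u_k\|}\to\mp\langle G_i(z),v\rangle.$$
Both signs are allowed, so $v\perp S$. This contradiction proves the claim.

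For a number $\delta>0$, call step $n$ *long* if $\|h_n\|\phi(w_n)\ge\delta$, with $\phi\equiv1$ in cases (a) and (b). Call it *good* if it is long, or $h_n=0$, or $a_n\notin B_\varepsilon$. Let $\mathcal F_n$ be generated by $(\sigma_k,\zeta_k)_{k<n}$.

**Claim 4.** *There is $\delta\in(0,\kappa\xi/(2L^2)]$, independent of the $\bar\mu_{j,n}$, such that every step $n$ is good with probability at least $1/4$, conditionally on $\mathcal F_n$.*

Condition on $\mathcal F_n$ and assume that $a_n\in B_\varepsilon$. By (7), with probability at least $1/2$ the sign $\sigma_n$ gives $\mathcal G(b_n)\ge\eta/\phi(w_n)$. Fix such a sign. Then $b_n$, $g_n$ and $D_n$ are fixed, while $\zeta_n$ is still uniformly distributed.

Put $D^*=\ell/(\lambda-\frac12)$. If $D_n\ge D^*$, then $h_n=0$ by (5), whatever $\zeta_n$ is. Otherwise $\|g_n\|\le L^2D^*$. By (4), $\tau_n$ is an affine function of $\zeta_n$, and its slope has absolute value
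$$\frac{D_n}{2}\,\frac{\gamma_n}{\|g_n\|^2+\gamma_n}\ge\frac{c_0}{\phi(w_n)},\qquad c_0:=\frac{\eta}{2L^2}\,\frac{\gamma_*}{(L^2D^*)^2+\gamma_*}.$$
Choose
$$\delta=\min\Big\{\frac{c_0(\zeta^*-\zeta_*)}2,\ \frac{\kappa\xi}{2L^2}\Big\}.$$
The event $0<\tau_n<\delta/\phi(w_n)$ then has probability at most $1/2$. Outside this event the step is good by Claim 2.

**Claim 5.** *The conclusions of the theorem hold.*

Let block $k$ consist of the steps $k(p+1),\dots,k(p+1)+p$. Let $\mathcal A_k$ be the event that its first $p$ steps are good. By Claim 4,
$$\mathbb P(\mathcal A_k\mid\mathcal F_{k(p+1)})\ge q:=4^{-p}.$$

Suppose that $\mathcal A_k$ occurs and that $a_n\in B_\varepsilon$ throughout block $k$. Then the block contains a long step. Indeed, if none of its first $p$ steps is long, all of them vanish. At its last step we then have $w_n=0$, and (5) gives $\|h_n\|\ge\kappa\xi/(2L^2)\ge\delta$.

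In cases (a) and (b), a run has at most $\ell^2/\delta^2$ long steps. If $E_n\ge\varepsilon$, then at most $\ell^2/\delta^2$ of the events $\mathcal A_k$ with $k<\lfloor n/(p+1)\rfloor$ occur. Lemma 2.4 with $t_k=1$ and Markov's inequality give
$$\mathbb P(E_n\ge\varepsilon)\le e^{\ell^2/\delta^2}\big(1-q(1-e^{-1})\big)^{\lfloor n/(p+1)\rfloor}.$$
Together with (3), this proves (2). Since $\{E_n\}$ is nonincreasing and $\varepsilon$ is arbitrary, $E_n\to0$ almost surely.

In case (c), consider a run with $E_n\ge\varepsilon$ for all $n$. Since $h_n\to0$, every sufficiently late long step satisfies
$$\frac\delta2\le\|h_n\|\,\|w_n\|\le pM_n\sum_{j=0}^p\|h_{n-j}\|^2.$$
Put $t_k=1/M_{(k+1)(p+1)}$. Choose one long step in each block for which $\mathcal A_k$ occurs, and sum over these steps. Each $\|h_n\|^2$ is counted at most twice, so $\sum t_k\mathbf 1_{\mathcal A_k}<\infty$.

On the other hand, $\sum t_k=\infty$ because $\{M_n\}$ is nondecreasing. By Lemma 2.4, the runs under consideration have probability zero. Letting $\varepsilon\to0$ along a sequence finishes the proof. $\square$

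**Corollary 3.2.** *Assume* (R3), *and suppose that $\dim H<\infty$ or that $C$ is bounded. Let $M_{j,n}>0$ be arbitrary and let $0<\zeta_*<\zeta^*<1$. Then $a_n\to a_*$ for almost every choice of $\mu_{j,n}\in[-M_{j,n},M_{j,n}]$ and $\zeta_n\in[\zeta_*,\zeta^*]$, with respect to the product of the normalized Lebesgue measures.*

*Proof.* Multiplying each vector $(\mu_{1,n},\dots,\mu_{p,n})$ by an independent random sign preserves this measure. Apply Theorem 3.1 and Fubini's theorem. $\square$

When $C$ is bounded, the inertial parameters can be kept nonnegative, and only they need to be random.

**Theorem 3.3.** *Let $C$ be bounded. Let $\zeta_n\in(0,\zeta^*]$, with $\zeta^*<1$, and $\gamma_n>0$ be any given numbers. Suppose that the $\mu_{j,n}$ are independent and uniform on $[0,M_{j,n}]$, where the $M_{j,n}>0$ are arbitrary. Then $a_n\to a_*$ almost surely, and* (2) *holds with constants independent of the $M_{j,n}$.*

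*Proof.* Claims 1–3 apply. We prove a substitute for Claim 4, with $\phi\equiv1$ and $\mathcal F_n$ generated by the $\mu_{j,k}$ with $k<n$. Assume that $a_n\in B_\varepsilon$.

Since $\mathcal G(b_n)\ge\operatorname{dist}(b_n,C)$, there is a constant $W>0$ such that $\|w_n\|\ge W$ implies $\mathcal G(b_n)\ge L^2D^*$. In that case $h_n=0$ by (5).

Next, put $\omega=\kappa\xi/(8L^2)$ and $\delta=2\omega$. By (1), $\mathcal G$ is $2L^2$-Lipschitz. Hence $\|w_n\|\le\omega$ implies, by (5), that
$$\|h_n\|\ge\frac{\kappa}{2L^2}(\xi-2L^2\omega)-\omega\ge\delta.$$

Condition on $\mathcal F_n$. There are two possibilities.

- Some $j$ satisfies $M_{j,n}\|h_{n-j}\|\ge4W$. Given the other coefficients, $w_n$ is uniform on a segment of length at least $4W$. Hence $\|w_n\|\ge W$ with probability at least $1/2$.
- No such $j$ exists. With probability at least $\min\{1,\omega/(4pW)\}^p$, we have $\mu_{j,n}\|h_{n-j}\|\le\omega/p$ for all $j$, and hence $\|w_n\|\le\omega$.

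Thus every step is good with a conditional probability bounded below independently of the $M_{j,n}$. The proof of Claim 5 now applies with a different $q>0$. $\square$

We next show that the factor $1+\|u\|$ in (7) reflects a real obstruction. In infinite dimensions, all residuals can be small at both $a_n+w_n$ and $a_n-w_n$ while $a_n$ stays away from $\Delta$.

**Theorem 3.4.** *Assume* (R1)–(R3) *with $p=1$ and $\bar\mu_{1,n}=M_n$, where the given numbers $M_n$ satisfy*
$$0<M_n\le M_{n+1}\le\Lambda M_n,\qquad\sum_n\frac1{M_n}<\infty$$
*for some constant $\Lambda$. Let $0<\varrho<2\alpha$. Then there is an SVI-MOS satisfying* (C1)–(C4), *with $N=6$, separable spaces, $C_i=H_i$ and $\alpha_i=\alpha$, for which the algorithm started at $a_{-1}=a_0=0$ satisfies*
$$\mathbb P\Big(\inf_n\operatorname{dist}(a_n,\Delta)>0\Big)>0.$$

*Proof.* Put
$$\kappa=1-\zeta^*,\quad\lambda_0=\max\{4,\alpha/\varrho\},\quad Q=54\Lambda^3,\quad\Theta=\frac{16\lambda_0Q}\kappa,\quad\delta_k=\Big(\frac\Theta{M_{k+1}}\Big)^{1/2}.$$
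The sequence $\{\delta_k\}$ is nonincreasing and square summable, and $\delta_{k-2}\le\Lambda\delta_k$. We will take an integer $m$ sufficiently large. The symbol $o(1)$ denotes quantities that tend to zero as $m\to\infty$, uniformly in all other indices and in the random draws.

*The spaces.* Let $\mathcal X$ have the orthonormal basis $f_0,f_1,f_2,e_0,e_1,\dots$, where the indices of $f$ are read modulo $3$. Put $H=\mathbb R\times\mathcal X$. Label the six outputs by the pairs $i=(c,\sigma)\in\{0,1,2\}\times\{-1,1\}$, and put
$$H_i=\mathcal X\times\mathbb R,\qquad T_i(y,x)=(x,0),\qquad\text{so that }T_i^*(x,t)=(0,x).$$
All sets $C_i$, including $C_0$, are the whole spaces. Hence $R_i=\varrho A_i$, and it suffices to construct $\lambda_0$-inverse strongly monotone operators $R_i$.

*The directions.* For $k\ge m-2$ and $\sigma=\pm1$, put
$$v_k^\sigma=e_k+\delta_k\big(f_k+\sigma f_{k-1}-\sigma\delta_{k-1}e_{k-1}\big).$$
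For large $m$ we have $1\le\|v_k^\sigma\|^2\le2$. Direct calculation gives, for all signs,
$$\langle v_k^\sigma,v_{k-1}^{\sigma'}\rangle=0,\qquad\langle v_k^\sigma,v_{n-1}^{\sigma'}\rangle=\sigma\delta_k\delta_{n-1}\quad(n\equiv k \bmod 3,\ n\ne k). \tag{9}$$
For $u\in\{e_k,v_k^{1},v_k^{-1}\}$, it also gives
$$\langle u,v_k^\sigma\rangle=1+o(1),\qquad|\langle u,v_j^\sigma\rangle|\le2\delta_k\delta_j\quad(j\ne k). \tag{10}$$

*The regions.* Let $\Omega$ be the symmetric convex set of those $x\in\mathcal X$ for which
$$|\langle x,u\rangle|\le6Q\delta_k\qquad\text{for all }k\ge m-2,\ u\in\{e_k,v_k^{1},v_k^{-1}\}.$$
Put $Z_k^\sigma=\{0\}$ for $k=m-2,m-1,m$. For $n>m$, put
$$Z_n^\sigma=\Big\{\frac{\sigma t}{\delta_{n-1}}v_{n-1}^{\sigma'}+x:\ \kappa\Theta\le t\le Q\Theta,\ \sigma'=\pm1,\ x\in\Omega\Big\},\qquad z_n^\sigma=3\sigma\delta_{n-1}e_{n-1}.$$
Finally, let $s=\Theta\sum_{k\ge m-3}\delta_ke_k$.

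*The output operators.* For $i=(c,\sigma)$, prescribe $R_i(s,0)=0$ and values of two further types.

- (I) For $k\ge m-2$ with $k\equiv c \pmod 3$ and $u\in Z_k^\sigma$, let $R_i(u,0)=\delta_k(-v_k^\sigma,\chi_k\sqrt Q)$. Here $\chi_k=1$ if $k\ge m$, and $\chi_k=0$ otherwise.
- (II) For $n>m$ with $(n\bmod3,\sigma')\ne(c,\sigma)$ and $u\in Z_n^{\sigma'}$, let $R_i(u,0)=(z_n^{\sigma'},0)$.

*The input operator.* Define $y_{-1}=y_0=0$ and
$$y_{n+1}=y_n+M_n(y_n-y_{n-1})+\frac12\Big(1-\frac{\zeta_n\gamma_n}{1+\gamma_n}\Big),\qquad0\le n<m. \tag{11}$$
Each increment is at least $\kappa/2$. Let $\bar y$ be the value of $y_m$ when $\zeta_0=\dots=\zeta_{m-1}=\zeta_*$. Prescribe
$$\begin{aligned}
R_0(y,0)&=(-1,0)&&\text{if }y\le\bar y+1,\\
R_0(y,0)=R_0(y,s)&=(0,0)&&\text{if }y\ge\bar y+\Theta,\\
R_0(y,u)&=(0,z_n^\sigma)&&\text{if }|y-\bar y|\le2,\ u\in Z_n^\sigma,\ n>m.
\end{aligned}$$

**Claim 1.** *For large $m$, these prescriptions extend to $\lambda_0$-inverse strongly monotone operators.*

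By Lemma 2.3, it suffices to check the defining inequality for pairs of prescribed points. This also shows that the prescriptions are consistent. The value is constant on each region, so only pairs from different regions matter.

Consider first an output operator. Let $r,r'$ be its values at $(u,0),(u',0)$, and let $g,g'$ be their components in $\mathcal X$. We need
$$\langle g-g',u-u'\rangle\ge\lambda_0\|r-r'\|^2.$$

Suppose that both points have type (I), with indices $k<n$. Then $n>m$. By (9) and the definition of $\Omega$, each of $\langle g,u\rangle$, $\langle g',u'\rangle$ and $-\langle g',u\rangle$ is at least $-6Q\delta_k^2$, while $-\langle g,u'\rangle\ge(\kappa\Theta-6Q)\delta_k^2$. Hence
$$\langle g-g',u-u'\rangle\ge(\kappa\Theta-24Q)\delta_k^2\ge8\lambda_0Q\delta_k^2\ge\lambda_0\|r-r'\|^2.$$

If $u$ has type (I) with index $k$ and $u'=s$, then
$$\langle g,u-s\rangle\ge\big(\Theta(1-\delta_{k-1}^2)-6Q\big)\delta_k^2\ge\lambda_0(Q+2)\delta_k^2\ge\lambda_0\|r\|^2.$$

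Suppose now that $u\in Z_n^{\sigma'}$ has type (II), with parameter $t$, and that $u'$ lies in any other region. From (9) and (10),
$$\langle g,u\rangle=3t+o(1),\quad\langle g',u\rangle\le t+o(1),\quad\langle g',u'\rangle\ge-o(1),\quad\langle g,u'\rangle\le o(1).$$
To verify the second and fourth estimates, note that these products are $o(1)$ except in the following situations.

- If $g'=-\delta_{n-1}v_{n-1}^\sigma$, then $|\langle g',u\rangle|=t+o(1)$.
- If $g'=z_n^{-\sigma'}$, then $\langle g',u\rangle$ is negative.
- If $u'\in Z_n^{-\sigma'}$, then $\langle g,u'\rangle$ is negative.

It follows that
$$\langle g-g',u-u'\rangle\ge2\kappa\Theta-o(1), \tag{12}$$
whereas $\|r-r'\|^2=o(1)$. This settles the output operators.

For $R_0$, the computation leading to (12) covers a point of the third line paired with a point of the second or third line. For the first two lines, the inner product is at least $\Theta-1\ge\lambda_0$, and the values differ by a unit vector. For the first and third lines, the inner product is at least $3\kappa\Theta-3-o(1)$, and the squared distance between the values is $1+o(1)$. This proves the claim.

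Put $A_i=R_i/\varrho$. These operators are $\alpha$-inverse strongly monotone, and $(\bar y+\Theta,s)\in\Delta$. Since $y_m$ depends continuously on $\zeta_0,\dots,\zeta_{m-1}$, the event
$$\mathcal E=\{\sigma_0=\dots=\sigma_m=1,\ |y_m-\bar y|\le1\}$$
has positive probability. We work on $\mathcal E$ from now on. We will use the inequalities
$$\theta F_n(t)\le F_n(\theta t)\le\theta^3F_n(t),\qquad\theta\ge1. \tag{13}$$

**Claim 2.** *We have $a_n=(y_n,0)$ for $0\le n\le m$.*

Suppose that this holds up to some $n<m$. Then $b_n=(y,0)$ with $y_n\le y<y_{n+1}\le\bar y+1$. Index $0$ has score $F_n(1)$. Every output satisfies $T_ib_n=0$, so its score is at most
$$(1+Q)F_n(\sqrt2\,\delta_{m-2})<F_n(1)$$
for large $m$. Thus $i_n=0$. By (4) and (11), $\mathbf U_n=[y_{n+1},\infty)\times\mathcal X$, and so $a_{n+1}=(y_{n+1},0)$.

**Claim 3.** *Write $a_n=(y_n,x_n)$ also for $n>m$. For every $n\ge m$, we have $x_n\in\frac12\Omega$ and*
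$$h_n=\nu_n(0,v_n)+\omega_na_n,\qquad\kappa\delta_n\le\nu_n\le Q\delta_n,\qquad|\omega_n|\le\frac{6Q^2\delta_n^2}{\|a_n\|^2}, \tag{14}$$
*where $v_n\in\{v_n^{1},v_n^{-1}\}$.*

Assume that (14) holds for all indices in $[m,n)$. By (3), $\|a_k\|\ge y_m\ge\kappa m/2$ for $k\ge m$. Hence
$$\sum_{k=m}^{n-1}|\omega_k|=o(1),\qquad y_n=y_m+o(1).$$
For $m\le l\le n$, the vector $x_l$ is therefore a combination of $v_m,\dots,v_{l-1}$ in which the coefficient of $v_k$ lies in $[0,2Q\delta_k]$. By (10), $x_l\in\frac12\Omega$ for large $m$.

We next locate $b_n$. If $n=m$, then $b_m=(y,0)$ with $y\ge\bar y-1+\kappa M_m/2\ge\bar y+\Theta$. If $n>m$, then
$$b_n=a_n+\sigma_nM_n\nu_{n-1}(0,v_{n-1})+\sigma_nM_n\omega_{n-1}a_{n-1}.$$
Since $M_n=\Theta/\delta_{n-1}^2$, we have $M_n\nu_{n-1}=t/\delta_{n-1}$ with $\kappa\Theta\le t\le Q\Theta$. Both $M_n\omega_{n-1}$ and $M_n\omega_{n-1}\|a_{n-1}\|$ are $o(1)$. Consequently,
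$$b_n\in[\bar y-2,\bar y+2]\times Z_n^{\sigma_n}.$$

For $n>m$, the output $(n\bmod3,\sigma_n)$ takes a value of type (I) with $\chi_n=1$. For $n=m$, both outputs $(m\bmod3,\pm1)$ do. By (6), such an output has score at least $(1+Q/2)F_n(\delta_n)$.

Every other index satisfies $\|r_{i,n}\|=\|g_{i,n}\|\le3\Lambda\delta_n$. By (13), its score is at most $(Q/2)F_n(\delta_n)$. It follows that
$$g_n=(0,-\delta_nv_n),\qquad\|r_n\|^2=\delta_n^2(\|v_n\|^2+Q)$$
for some $v_n\in\{v_n^{1},v_n^{-1}\}$.

For $n=m$ we have $\langle w_n,(0,v_n)\rangle=0$. For $n>m$, the first identity in (9) gives
$$\langle w_n,(0,v_n)\rangle=\sigma_nM_n\omega_{n-1}\langle x_{n-1},v_n\rangle=o(1)\delta_n.$$
Thus (4) becomes
$$\mathbf U_n=\{z:\langle z-a_n,(0,v_n)\rangle\ge l_n\},\qquad l_n=\delta_n\Big(\frac{\vartheta_n(1+Q)}2+o(1)\Big).$$
Define
$$\nu_n=\frac{l_n}{\|v_n\|^2-\langle x_n,v_n\rangle^2/\|a_n\|^2},\qquad\omega_n=-\frac{\nu_n\langle x_n,v_n\rangle}{\|a_n\|^2}.$$
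The denominator of $\nu_n$ is $1+o(1)$, so the bounds in (14) hold for large $m$.

The point $(1+\omega_n)a_n+\nu_n(0,v_n)$ lies on the boundaries of both $\mathbf V_n$ and $\mathbf U_n$. It is a positive combination of their inward normals $a_n$ and $(0,v_n)$. By Lemma 2.1, it is the projection of $a_0=0$ onto their intersection. This completes the induction.

**Claim 4.** *On $\mathcal E$, we have $\operatorname{dist}(a_n,\Delta)\ge Q\delta_m/\sqrt2$ for all $n\ge0$.*

Let $(y,x)\in\Delta$. Apply the inverse strong monotonicity of $R_{i_m}$ to the points $(0,0)$ and $(x,0)$. This gives
$$\langle v_m,x\rangle\ge\lambda_0\delta_m(\|v_m\|^2+Q)\ge4Q\delta_m.$$
On the other hand, $x_n\in\frac12\Omega$, so $\langle v_m,x_n\rangle\le3Q\delta_m$. Since $\|v_m\|\le\sqrt2$, the claim and the theorem follow. $\square$

Theorems 3.1 and 3.4 give the following criterion.

**Corollary 3.5.** *Assume* (R1)–(R3) *with $p=1$ and $\bar\mu_{1,n}=M_n$, where $\{M_n\}$ is a given positive nondecreasing sequence and $\sup_nM_{n+1}/M_n<\infty$. Then ALGO-IMHPA converges strongly to $a_*$ almost surely, for every SVI-MOS satisfying* (C1)–(C4) *and all choices in Step 0, if and only if*
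$$\sum_{n=0}^\infty\frac1{M_n}=\infty.$$
*In particular, for $M_n=(n+1)^\theta$ with $\theta\ge0$, this happens exactly when $\theta\le1$.*

**Remark 3.6.** The exceptional set can be nonempty even when both (a) and (b) hold. Take $N=p=1$, $H=H_1=C_1=\mathbb R$, $C=\{0\}$, $A_0=A_1=0$, $T_1=I$, $a_{-1}=2$ and $a_0=1$. Fix any sequences $\{\zeta_n\}$ and $\{\gamma_n\}$.

For $b_n>0$, formula (4) gives $\mathbf U_n=(-\infty,b_n(1-\vartheta_n/2)]$. The endpoint depends continuously on $b_n$ and lies in $[b_n/2,b_n]$, so it takes every positive value. As long as $a_n\ne a_{n-1}$, every value of $b_n$ can be obtained by a suitable $\mu_{1,n}$. We can therefore arrange that $a_n=\frac12+2^{-n-1}$ for all $n\ge0$. The limit $\frac12$ is not a solution.

**Remark 3.7.** Theorems 3.1 and 3.3 apply, under their stated hypotheses, to the three special problems with multiple output sets considered in [4].

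- The choice $A_i=0$ gives the split feasibility problem.
- The choice $A_i=\nabla\varphi_i$, where $\varphi_i$ is convex on $H_i$ with a $1/\alpha_i$-Lipschitz gradient, gives the split common minimum point problem.
- The choice $C_i=H_i$, $A_i=I-B_i$ and $\varrho\in(0,1)$, where $B_i:H_i\to H_i$ is nonexpansive, gives the split common fixed point problem.

## 4. Conclusion

With random inertial signs, random relaxation parameters and regularization bounded away from zero, ALGO-IMHPA needs no bound on its inertial parameters when the input space is finite-dimensional or the input set is bounded. For general problems a growth condition is needed, and $\sum1/M_n=\infty$ is the exact one for one-step inertia of nondecreasing size with bounded consecutive ratios. Two questions are left open: whether Theorem 3.3 holds for unbounded input sets in finite dimensions, and what the exact condition is when the inertial parameters vary irregularly.
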